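# Sub-sampled Newton methods: the trade-off between Hessian samples and gradients, and the price of affine invariance

Claude

*Autonomous unpublished manuscript*

**Abstract** For strongly convex finite sums, a Hessian sample that is nearly linear in the condition number gives a descent direction. The known guarantees that a single step contracts the Euclidean distance to the solution ask for a quadratic one. We determine what lies in between. Let $\kappa$ be the condition number of the objective, and let $\kappa_1\ge\kappa$ be its counterpart for the least smooth component. For quadratic sums with convex components, in unrestricted dimension and for $1\le k\le\log_2\ln\kappa-O(1)$, we prove that

$$\Theta\big(\kappa_1\,\kappa^{1/(2^k-1)}\big)$$

component Hessians are necessary and sufficient to reduce that distance by a fixed factor, with constant probability, using $k$ full gradients. For $\kappa_1=\kappa$, the sample sizes are $\kappa^2,\kappa^{4/3},\kappa^{8/7},\dots$. The lower bound holds for all adaptive randomized methods, and a decreasing Levenberg–Marquardt damping attains it. In the same range, affine-invariant methods, including the undamped sub-sampled Newton method, need $\Omega(\kappa_1\kappa^{1/k})$ samples. This is polynomially more for every fixed $k\ge2$.

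**Keywords** Newton-type methods · Sub-sampling · Oracle complexity · Affine invariance

**Mathematics Subject Classification** 49M15 · 65K05 · 90C25 · 90C60

## 1 Introduction

We are concerned with the unconstrained problem

$$\min_{\mathbf x\in\mathbb R^p}F(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x),\tag{1}$$

in which every $f_i$ is convex and $K_1$-smooth, while $F$ is $\gamma$-strongly convex and $K$-smooth, with minimizer $\mathbf x^\star$. Write $\kappa=K/\gamma$ and $\kappa_1=K_1/\gamma$. The sub-sampled Newton method (SSN) replaces $\nabla^2F$ in Newton's iteration by the average of a random sample of component Hessians.

Roosta-Khorasani and Mahoney [14] prescribe two sample sizes for SSN. A sample of order $\kappa_1\ln p$ makes the approximate Hessian positive definite [14, Lemma 1]. A sample of order $\kappa_1^2\ln p$ makes each local step contract $\|\mathbf x-\mathbf x^\star\|$ by a problem-independent factor [14, Lemma 2 and Theorem 6]. They also advise against Levenberg–Marquardt damping, because it obscures the small eigenvalues [14, Sect. 2.1].

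We show how far the second prescription can be improved. When $\kappa\asymp\kappa_1$, no method can lower the exponent 2 if it must contract after one gradient. If it may use $k$ gradients, the optimal exponent is $1+1/(2^k-1)$ for each fixed $k$. For $k\ge2$, this exponent is attained with damping and is out of reach of every affine-invariant method.

Section 1.1 describes the oracle model. Sections 1.2 and 1.3 discuss earlier work and our results, and Sects. 1.4 and 1.5 fix notation and assumptions. Section 2 studies what a sample reveals and what it leaves hidden. The lower and upper bounds are proved in Sects. 3.1 and 3.2 and combined in Sect. 3.3. Section 4 concludes.

### 1.1 Framework

A *$(k,s)$-method* receives $n,p,\gamma,K,K_1$ and a starting point $\mathbf x^{(0)}$. It makes at most $k$ calls $\mathbf x\mapsto\nabla F(\mathbf x)$ and at most $s$ calls $(i,\mathbf x)\mapsto\nabla^2f_i(\mathbf x)$, and returns a point $\widehat{\mathbf x}$. The calls may come in any order. Points, indices and output are arbitrary measurable functions of the earlier answers and a random seed. Memory and arithmetic are unrestricted.

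Our upper bounds use only iterations of the form

$$\mathbf x^{(t)}=\mathbf x^{(t-1)}-(H_t+\lambda_tI)^{-1}\nabla F(\mathbf x^{(t-1)}),\qquad t=1,\dots,k,\tag{2}$$

where $H_t$ is an average of uniformly sampled component Hessians and $\lambda_t\ge0$.

We call a method *affine-invariant* if the following holds for $\mathbf x^{(0)}=\mathbf 0$. Whenever $B$ is invertible and both $\{f_i\}$ and $\{f_i\circ B\}$ satisfy the given bounds $\gamma,K,K_1$, the output for the second problem is distributed as $B^{-1}$ times the output for the first. Undamped SSN has this property, with the convention that it stops if $H_t$ is singular. So do its variants with sample reuse, Hessian averaging or momentum, and conjugate gradients preconditioned by a sub-sampled Hessian.

We address three questions.

(Q.1) Is a quadratic sample size necessary for a problem-independent Euclidean contraction in one step?

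(Q.2) How many samples does each further gradient save?

(Q.3) Does affine invariance cost anything?

### 1.2 Related work

Euclidean local rates for SSN are proved in [2,7,14]. Xu et al. [18, Lemma 7] show that a relative spectral error $\varepsilon$ gives a Euclidean contraction factor $O(\varepsilon\sqrt\kappa)$. In the norm induced by the Hessian, the factor is $O(\varepsilon)$; see [13,19], and [12] for Hessian averaging. Converting norms after $k$ steps shows that $\tilde O(\kappa_1\kappa^{1/k})$ samples suffice on quadratics.

The closest upper bound comes from variance reduction. After $k\ge2$ epochs of length $m$, the method of Song, Jiang and Ma [15, Theorem 1] has expected objective gap $O(K_1m^{-1+2^{1-k}}\|\mathbf x^{(0)}-\mathbf x^\star\|^2)$. On quadratics, its inner steps use only products with sampled Hessians, so it contracts the distance when $m$ is of order $\kappa_1^{1+1/(2^{k-1}-1)}$. The doubly exponential schedule is therefore already present in [15]. Our upper bound needs one gradient fewer and separates $\kappa$ from $\kappa_1$. Newton methods with decreasing regularization are studied, for a different purpose, in [10].

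On the side of lower bounds, Arjevani and Shamir [1] count calls to individual components, without a separate budget for full gradients. The recent bounds in [17,20] concern the global complexity of convex sums with Lipschitz Hessians. Pilanci and Wainwright [13] treat estimators based on a single sketch of a least-squares problem. Closest to our setting, Lacotte and Pilanci [9] determine the optimal asymptotic rate, in the Hessian norm, among methods that stay in the span of gradients preconditioned by a fixed sketch. Those methods are affine-invariant. Lower bounds for unrestricted randomized methods that use matrix–vector products, but no samples, are given in [4,6].

From Braverman et al. [4] we take the observation that adaptive products with a Wishart matrix leave a Wishart Schur complement. Here the right-hand side of the linear system depends on both the matrix and the unknown solution, and part of the matrix is revealed in advance. The additional work is to compute the conditional law of the solution and to bound its concentration on one spectral block at a time.

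### 1.3 Contributions

Our bounds are expressed through the sequence $\zeta_t=\zeta_t(\varepsilon,\kappa)$ given by

$$\zeta_0=\sqrt\kappa,\qquad\zeta_t=\min\big\{\varepsilon\zeta_{t-1},\sqrt{\varepsilon\zeta_{t-1}}\big\}.\tag{3}$$

The main result is Theorem 1. For $\kappa\ge4$, $s\ge\kappa_1$ and any $k$, every $(k,s)$-method has, on some least-squares problem, a contraction factor at least of order

$$\min\big\{1,\ \zeta_k\big(c\sqrt{\kappa_1/s},\,\kappa\big)\big\}.$$

The dimension of that problem is $\tilde O(\kappa_1+k\kappa)$. Theorem 2 gives the stronger bound $\min\{1,\sqrt\kappa\,(c\sqrt{\kappa_1/s})^k\}$ for affine-invariant methods.

Theorem 3 shows that damped SSN attains the first bound up to a factor $O(\ln(2pk))$ in $s$, once $s$ exceeds a constant times $\kappa_1\ln(2pk)$. It also applies locally to non-quadratic problems with a Lipschitz Hessian. For quadratics and a fixed contraction factor, Theorem 4 removes the logarithm. Table 1 collects the resulting answers to (Q.1)–(Q.3).

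**Table 1** Order of the number of Hessian samples needed to reduce $\|\mathbf x-\mathbf x^\star\|$ by a fixed factor on quadratics, with constant probability, for $k\le\log_2\ln\kappa-O(1)$

| Methods | $k=1$ | $k=2$ | $k=3$ | General $k$ | Tight up to | Theorems |
|---|---|---|---|---|---|---|
| All | $\kappa_1\kappa$ | $\kappa_1\kappa^{1/3}$ | $\kappa_1\kappa^{1/7}$ | $\kappa_1\kappa^{1/(2^k-1)}$ | constants | 1, 4 |
| Affine-invariant | $\kappa_1\kappa$ | $\kappa_1\kappa^{1/2}$ | $\kappa_1\kappa^{1/3}$ | $\kappa_1\kappa^{1/k}$ | $\ln(2pk)$ | 2, 3 |

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\mathbf v\|_A^2=\mathbf v^TA\mathbf v$, and $\Delta_t=\mathbf x^{(t)}-\mathbf x^\star$. We abbreviate $A+\lambda I$ to $A+\lambda$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The Wishart law $\mathcal W_p(N)$ is the law of $ZZ^T$ for a standard Gaussian $Z\in\mathbb R^{p\times N}$. Bases and subspaces that depend on random data are chosen measurably.

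### 1.5 Assumptions

Fix $0<\gamma\le K\le K_1$. The components are twice continuously differentiable and satisfy

$$0\preceq\nabla^2f_i(\mathbf x)\preceq K_1I,\qquad\gamma I\preceq\nabla^2F(\mathbf x)\preceq KI.\tag{4}$$

The class $\mathscr Q$ consists of the problems, with any $n$ and $p$, that satisfy (4) and have quadratic components. For non-quadratic problems we also assume

$$\|\nabla^2F(\mathbf x)-\nabla^2F(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|.\tag{5}$$

These are the assumptions of [14] in the unconstrained case, with the constants read as bounds. Problems in $\mathscr Q$ have $L=0$, so every starting point lies in the region of local convergence.

## 2 Sub-sampling

### 2.1 What a sample reveals

Fix a point, and let $A$ be the Hessian of $F$ there. Let $A_1,\dots,A_s$ be component Hessians at that point, sampled uniformly with replacement, and let $H$ be their average. The two lemmas below use standard arguments. Both say that a sample becomes relatively more accurate as the damping grows.

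**Lemma 1** (Damped spectral approximation) *Let (4) hold, $\lambda\ge0$ and $0<\eta,\delta<1$. If $s\ge3\kappa_1\ln(2p/\delta)/\eta^2$, then with probability at least $1-\delta$,*

$$\big\|(A+\lambda)^{-1/2}(H-A)(A+\lambda)^{-1/2}\big\|\le\eta\sqrt{\gamma/(\gamma+\lambda)}.$$

*Proof* Put $X_i=(A+\lambda)^{-1/2}A_i(A+\lambda)^{-1/2}$ and $R=K_1/(\gamma+\lambda)$. Then $0\preceq X_i\preceq RI$ and $\mathbb EX_i\preceq I$. Hence $\|X_i-\mathbb EX_i\|\le R$ and $\mathbb E(X_i-\mathbb EX_i)^2\preceq RI$. By the matrix Bernstein inequality [16, Theorem 1.4], the norm in question exceeds $u\le1$ with probability at most $2p\exp(-su^2/(3R))$. Take $u=\eta\sqrt{\gamma/(\gamma+\lambda)}$. ∎

The next bound does not involve $p$. Its proof is a replace-one stability argument in the manner of [3].

**Lemma 2** (Mean-square error of a damped step) *Let (4) hold, $\lambda>0$ and $\chi\triangleq K_1/(s\lambda)\le1/8$. For a fixed vector $\Delta$,*

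$$\Delta-(H+\lambda)^{-1}A\Delta=\lambda(A+\lambda)^{-1}\Delta+\mathbf e,\qquad\text{where}\quad\mathbb E\|\mathbf e\|_{A+\lambda}^2\le5\chi\|\Delta\|_A^2.$$

*Proof* Let $\mathbf p=(A+\lambda)^{-1}A\Delta$, $\widehat{\mathbf p}=(H+\lambda)^{-1}A\Delta$ and $Q=\|\mathbf p\|_A^2\le\|\Delta\|_A^2$. Then $\mathbf e=\mathbf p-\widehat{\mathbf p}=(H+\lambda)^{-1}(H-A)\mathbf p$. Since $\mathbb E\|(H-A)\mathbf p\|^2\le K_1Q/s$, we have

$$\mathbb E\,\mathbf e^T(H+\lambda)\mathbf e\le\chi Q.$$

Let primes denote the result of replacing $A_1$ by an independent copy. Then

$$(H-A_1/s+\lambda)(\mathbf e-\mathbf e')=(A_1\widehat{\mathbf p}-A_1'\widehat{\mathbf p}')/s.$$

By symmetry among the samples, and since $\widehat{\mathbf p}^TH\widehat{\mathbf p}\le2\mathbf p^TH\mathbf p+2\mathbf e^TH\mathbf e$,

$$K_1\mathbb E\|\mathbf e-\mathbf e'\|^2\le4\chi^2\,\mathbb E\,\widehat{\mathbf p}^TH\widehat{\mathbf p}\le8\chi^2(1+\chi)Q.$$

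The vector $\mathbf e'$ is independent of $A_1$ and has the law of $\mathbf e$. Therefore

$$\mathbb E\,\mathbf e^TA\mathbf e=\mathbb E\,\mathbf e'^TA_1\mathbf e'\le2\,\mathbb E\,\mathbf e^TH\mathbf e+2K_1\mathbb E\|\mathbf e-\mathbf e'\|^2.$$

Adding $\lambda\mathbb E\|\mathbf e\|^2$ gives $\mathbb E\|\mathbf e\|_{A+\lambda}^2\le2\chi Q+16\chi^2(1+\chi)Q\le5\chi Q$. ∎

### 2.2 What a sample leaves hidden

After a change of variables, our hard problems reduce to the following model.

Let $P_0,P_1,\dots$ project onto mutually orthogonal subspaces, called *blocks*, which span $\mathbb R^p$ and have dimensions $d_j>2k$. Let $N\ge p+2$, and let

$$M=M_0+W,\qquad W\sim\mathcal W_p(N),\qquad\mathbf y^\star\sim\mathcal N\Big(\mathbf 0,\sum_j\sigma_j^2P_j\Big).$$

Here $W$ and $\mathbf y^\star$ are independent and all $\sigma_j>0$. The matrix $M_0$ is fixed and known, with $0\preceq M_0\preceq2NI$. It represents the sampled components, and $W$ represents the others. A deterministic method adaptively queries $\mathbf y_0,\dots,\mathbf y_{k-1}$, receives $M(\mathbf y_t-\mathbf y^\star)$, and outputs $\mathbf y_k$.

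Put $\mathbf z=\mathbf y^\star-\mathbf y_0$ and $\mathbf b=M\mathbf z$, and let $\pi$ be the density of $\mathbf z$. Apply Gram–Schmidt to $\mathbf y_1-\mathbf y_0,\dots,\mathbf y_k-\mathbf y_0$ to obtain orthonormal vectors $\mathbf v_1,\dots,\mathbf v_k$. When a difference brings no new direction, choose a new one arbitrarily. Since $M(\mathbf y_t-\mathbf y^\star)=M(\mathbf y_t-\mathbf y_0)-\mathbf b$, both $\mathbf y_t$ and $\mathbf v_t$ are functions of the *transcript*

$$\tau_t=(\mathbf b,W\mathbf v_1,\dots,W\mathbf v_{t-1}).$$

The subspace $\mathscr L_t=\operatorname{span}\{\mathbf y_0,\mathbf v_1,\dots,\mathbf v_t\}$ contains $\mathbf y_0,\dots,\mathbf y_t$. We measure the remaining error in block $j$ by

$$D_{t,j}=\operatorname{dist}(P_j\mathbf y^\star,P_j\mathscr L_t)\le\operatorname{dist}(\mathbf y^\star,\mathscr L_t).$$

Now fix $1\le t\le k$, and set $m=p-t+1$ and $\nu=N-t+1$. Let $V=[\mathbf v_1,\dots,\mathbf v_{t-1}]$, and let $U\in\mathbb R^{p\times m}$ be an orthonormal basis of its orthogonal complement. Block elimination gives

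$$M=T+USU^T,\qquad T=M_0+WV(V^TWV)^{-1}V^TW,\qquad S=(U^TW^{-1}U)^{-1}.\tag{6}$$

The matrices $V,U,T$ are determined by $\tau_t$. For $t=1$, the terms containing $V$ are absent.

We need the density $f(\mathbf u,\cdot)$ of $X\mathbf u$, where $X\sim\mathcal W_m(\nu)$ and $\mathbf u\ne\mathbf 0$. The first column of $X$ has the law of $(\alpha,\sqrt\alpha\,\mathbf g)$, with independent $\alpha\sim\chi^2_\nu$ and $\mathbf g\sim\mathcal N(\mathbf 0,I_{m-1})$. Rotating and scaling yields

$$f(\mathbf u,\mathbf w)=c_{m,\nu}\,\|\mathbf u\|^{-(\nu-1)}(\mathbf u^T\mathbf w)^{(\nu-m-1)/2}\exp\Big(-\frac{\|\mathbf w\|^2}{2\,\mathbf u^T\mathbf w}\Big)\tag{7}$$

if $\mathbf u^T\mathbf w>0$, and $f=0$ otherwise. Since $\nu-m\ge2$, the function $f$ is continuous on $\{\mathbf u\ne\mathbf 0\}$.

**Lemma 3** (Conditional law of the solution) *The event $U^T\mathbf z\ne\mathbf 0$ is determined by $\tau_t$. On this event, the conditional law of $\mathbf z$ given $\tau_t$ is supported on the affine space $\mathscr A=\{\mathbf z:V^T(\mathbf b-T\mathbf z)=\mathbf 0\}$. Its density there is proportional to $\pi(\mathbf z)\ell(\mathbf z)$, where*

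$$\ell(\mathbf z)=f\big(U^T\mathbf z,\ U^T(\mathbf b-T\mathbf z)\big).$$

*Proof* The rules of the method define a transcript $\tau_t(\mathbf b,W)$ for every pair $(\mathbf b,W)$. Changing variables from $\mathbf z$ to $\mathbf b=M\mathbf z$, we get for any measurable $\varphi\ge0$

$$\mathbb E\,\varphi(\mathbf z,\tau_t)=\int\mathbb E_W\left[\varphi\big(M^{-1}\mathbf b,\tau_t(\mathbf b,W)\big)\frac{\pi(M^{-1}\mathbf b)}{\det M}\right]d\mathbf b.\tag{8}$$

Inside the integral, $\mathbf b$ is a constant and $W$ has its unconditional law.

For constant $\mathbf b$, the matrix $S$ has law $\mathcal W_m(\nu)$ and is independent of $\tau_t(\mathbf b,W)$. This is the observation of [4], and it follows by induction on $t$. Indeed, given $\tau_t$, observing $W\mathbf v_t$ amounts to observing $S\mathbf e$ for the known unit vector $\mathbf e=U^T\mathbf v_t$. The Schur complement of $\mathbf e^TS\mathbf e$ in $S$ has law $\mathcal W_{m-1}(\nu-1)$ and is independent of $S\mathbf e$ [11, Theorem 3.2.10]. That Schur complement is the next matrix $S$.

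Let $T_{11},T_{12},T_{21},T_{22}$ be the blocks of $T$ in the basis $[V,U]$. Define

$$T'=T_{22}-T_{21}T_{11}^{-1}T_{12}\succeq0,\qquad\mathbf b'=U^T\mathbf b-T_{21}T_{11}^{-1}V^T\mathbf b,$$

and parametrize $\mathscr A$ by $\mathbf z(\mathbf u)=U\mathbf u+VT_{11}^{-1}(V^T\mathbf b-T_{12}\mathbf u)$. Then

$$M^{-1}\mathbf b=\mathbf z\big((T'+S)^{-1}\mathbf b'\big),\qquad\det M=\det T_{11}\,\det(T'+S),$$

and $U^T(\mathbf b-T\mathbf z(\mathbf u))=\mathbf b'-T'\mathbf u$. In particular, $U^T\mathbf z\ne\mathbf 0$ if and only if $\mathbf b'\ne\mathbf 0$.

We claim that, for fixed $T'\succeq0$ and $\mathbf b'\ne\mathbf 0$, and every measurable $\psi\ge0$,

$$\mathbb E_S\frac{\psi\big((T'+S)^{-1}\mathbf b'\big)}{\det(T'+S)}=\int\psi(\mathbf u)f(\mathbf u,\mathbf b'-T'\mathbf u)\,d\mathbf u.\tag{9}$$

It suffices to treat continuous $\psi$ with compact support in $\mathbb R^m\setminus\{\mathbf 0\}$. Integrating either side against a function $h(\mathbf b')\ge0$ gives $\int\psi(\mathbf u)\,\mathbb E\,h((T'+S)\mathbf u)\,d\mathbf u$. The two sides therefore agree for almost every $\mathbf b'$. Both are continuous in $\mathbf b'$: the left side because $\mathbb E(\det S)^{-1}<\infty$, and the right side because $f$ is continuous. This proves (9).

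Now integrate out $S$ in (8) using (9). On $\{\mathbf b'\ne\mathbf 0\}$, the bracket becomes

$$(\det T_{11})^{-1}\int\varphi(\mathbf z(\mathbf u),\tau_t)\,\pi(\mathbf z(\mathbf u))\,\ell(\mathbf z(\mathbf u))\,d\mathbf u.$$

The prefactor depends only on the transcript, so this identifies the conditional law. ∎

The next lemma is the main step. If the total error before a query is at least $\varrho$, then the query cannot resolve a block of dimension $d$ below the scale $\varrho\sqrt{d/N}$. This holds even if the block is a very small part of the space.

**Lemma 4** (Progress of one query) *Let $0<\theta<1$ and $\omega=\ln(1/\theta)-(1-\theta^2)/2>0$. There is a constant $c_\theta\in(0,1)$, depending only on $\theta$, with the following property. Fix a block $j$, put $d=d_j-2k$, and let $0<R\le\theta\sigma_j\sqrt d$.*

*(i) We have $\Pr(D_{0,j}\le R)\le e^{-\omega d}$.*

*(ii) If $1\le t\le k$ and $R\le c_\theta\,\varrho\sqrt{d/N}$, then*

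$$\Pr\Big(\tfrac N2I\preceq W\preceq2NI,\ \ \operatorname{dist}(\mathbf y^\star,\mathscr L_{t-1})\ge\varrho,\ \ D_{t,j}\le R\Big)\le e^{-\omega d/2}.$$

*Proof* We prove (ii) in three steps.

*Step 1: curvature of $\ln\ell$.* For $\mathbf z\in\mathscr A$, write $\mathbf u=U^T\mathbf z$ and $\overline{\mathbf w}=U^T(\mathbf b-T\mathbf z)/N$. Call $\mathbf z$ *regular* if

$$\|\mathbf u\|\ge\varrho,\qquad\|\overline{\mathbf w}\|\le2\|\mathbf u\|,\qquad\mathbf u^T\overline{\mathbf w}\ge\|\mathbf u\|^2/2.$$

On the event in (ii), equation (6) gives $\|T\|\le4N$, $\frac N2I\preceq S\preceq2NI$ and $\overline{\mathbf w}=S\mathbf u/N$. Also $\|\mathbf u\|\ge\operatorname{dist}(\mathbf y^\star,\mathscr L_{t-1})$. Hence the true $\mathbf z$ is regular. From now on, fix a transcript for which $\|T\|\le4N$ and Lemma 3 applies.

By (7),

$$\ln\ell=\text{const}-(\nu-1)\ln\|\mathbf u\|+\frac{\nu-m-1}2\ln(\mathbf u^T\overline{\mathbf w})-\frac N2\,\frac{\|\overline{\mathbf w}\|^2}{\mathbf u^T\overline{\mathbf w}}.$$

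The three coefficients have absolute value at most $N$. The Hessians of the three functions of $(\mathbf u,\overline{\mathbf w})$ are homogeneous of degree $-2$. They are bounded in spectral norm by an absolute constant on the set

$$\mathscr B=\{\|\mathbf u\|\le2,\ \|\overline{\mathbf w}\|\le3,\ \mathbf u^T\overline{\mathbf w}\ge1/4\}.$$

Start from a regular point with $\|\mathbf u\|=a\ge\varrho$, and move $\mathbf z$ by at most $\varrho/30$. Then $\mathbf u$ moves by at most $a/30$ and $\overline{\mathbf w}$ by at most $4a/30$. Since $\frac12-\frac2{30}-\frac4{30}-\frac4{900}>\frac14$, the pair $(\mathbf u,\overline{\mathbf w})/a$ stays in $\mathscr B$. The map $\mathbf z\mapsto(\mathbf u,\overline{\mathbf w})$ is affine, with linear part of norm at most $\sqrt{17}$. Consequently, for an absolute constant $C_0$,

$$\ell>0\quad\text{and}\quad\|\nabla^2\ln\ell\|\le C_0N/\varrho^2\qquad\text{within distance }\varrho/30\text{ of any regular point.}\tag{10}$$

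Set $c_\theta=\theta\min\{1/60,\sqrt{\omega/(2C_0)}\}$.

*Step 2: restriction to the block.* Choose a $d$-dimensional subspace $\mathscr E$ of block $j$ that is orthogonal to $\mathscr L_t$ and to the columns of $TV$. This is possible because these requirements impose at most $2t\le2k$ linear conditions, all determined by $\tau_t$. Note that $\mathscr A+\mathscr E=\mathscr A$.

Decompose $\mathbf z=\mathbf z_\perp+\mathbf h$ with $\mathbf h\in\mathscr E$ and $\mathbf z_\perp\perp\mathscr E$. The vector $\mathbf h$ is also the projection of $P_j\mathbf y^\star$ on $\mathscr E$, and $\mathscr E\perp P_j\mathscr L_t$. Thus $\|\mathbf h\|\le D_{t,j}$. By Lemma 3, the density of $\mathbf h$ given $\tau_t$ and $\mathbf z_\perp$ is proportional to

$$\psi(\mathbf h)=e^{-\|\mathbf h\|^2/(2\sigma_j^2)}\,\ell(\mathbf z_\perp+\mathbf h).$$

Let $\mathbb B_R$ be the ball of radius $R$ about the origin of $\mathscr E$. If $\mathbf z_\perp+\mathbb B_R$ has no regular point, the event in (ii) has conditional probability zero. Otherwise (10) holds throughout $\mathbf z_\perp+\mathbb B_{R/\theta}$, because $2R/\theta\le\varrho/30$.

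*Step 3: dilation.* In the second case, Taylor's theorem gives a vector $\mathbf a$ such that, on $\mathbb B_{R/\theta}$,

$$\big|\ln\ell(\mathbf z_\perp+\mathbf h)-\ln\ell(\mathbf z_\perp)-\mathbf a^T\mathbf h\big|\le\frac{C_0NR^2}{2\theta^2\varrho^2}\le\frac{\omega d}4.$$

Put $\mathcal I=\psi(\mathbf 0)\int_{\mathbb B_R}\cosh(\mathbf a^T\mathbf h)\,e^{-\|\mathbf h\|^2/(2\sigma_j^2)}d\mathbf h$. Pairing $\mathbf h$ with $-\mathbf h$ gives $\int_{\mathbb B_R}\psi\le e^{\omega d/4}\,\mathcal I$.

On the larger ball, pair in the same way, substitute $\mathbf h/\theta$ for $\mathbf h$, and use $\cosh(x/\theta)\ge\cosh x$. Since $R^2\le\theta^2\sigma_j^2d$,

$$\int_{\mathbb B_{R/\theta}}\psi\ \ge\ e^{-\omega d/4}\,\theta^{-d}\exp\Big(-\frac{(\theta^{-2}-1)R^2}{2\sigma_j^2}\Big)\,\mathcal I\ \ge\ e^{3\omega d/4}\,\mathcal I.$$

So $\mathbb B_R$ has conditional probability at most $e^{-\omega d/2}$, which proves (ii).

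For (i), take $\mathscr E$ in block $j$ orthogonal to $\mathbf y_0$. Apply Step 3 with $\ell\equiv1$, in which case there is no Taylor remainder. ∎

## 3 Complexity results

We first record the properties of the sequence (3).

**Lemma 5** (The rate function) *Let $0<\varepsilon\le1/4$, $\kappa\ge1$ and $k\ge1$. Let $J$ be the largest $t\le k$ with $\zeta_t\ge1$.*

*(a) For $1\le t\le k$, we have $\zeta_t/\zeta_{t-1}=\varepsilon/\max\{1,\zeta_t\}$.*

*(b) For $t\le J$, we have $\zeta_t=\varepsilon(\sqrt\kappa/\varepsilon)^{2^{-t}}$. For $J\le t\le k$, we have $\zeta_t=\varepsilon^{t-J}\zeta_J$.*

*(c) We have $\zeta_k\ge1$ if and only if $\varepsilon^{-2}\le\kappa^{1/(2^k-1)}$.*

*(d) We have $\zeta_k(\varepsilon,\kappa/4)\ge\zeta_k(\varepsilon/2,\kappa)$.*

*Proof* If $\varepsilon\zeta_{t-1}\ge1$, then $\zeta_t=\sqrt{\varepsilon\zeta_{t-1}}\ge1$. Otherwise $\zeta_t=\varepsilon\zeta_{t-1}<1$. This gives (a), and (b) follows by induction. The sequence $\varepsilon(\sqrt\kappa/\varepsilon)^{2^{-t}}$ decreases, and it coincides with $\zeta_t$ as long as either is at least 1. Its $k$th term is at least 1 exactly under the condition in (c). In (d), the two sequences agree at $t=1$, and the recursion is monotone in $\varepsilon$ and $\zeta_{t-1}$. ∎

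### 3.1 Lower bounds

The hard problems are least-squares problems with Gaussian design. Fix an integer $r\ge1$, and put

$$n=2s,\qquad N=rs,\qquad\Lambda=r\kappa_1/\kappa.$$

Let $Z_1,\dots,Z_n\in\mathbb R^{p\times r}$ be independent standard Gaussian matrices. Given $\Sigma\succ0$ and $\mathbf x^\star$, both independent of the $Z_i$, define

$$f_i(\mathbf x)=\frac1{2r}\big\|Z_i^T\Sigma^{1/2}(\mathbf x-\mathbf x^\star)\big\|^2,\qquad M_0=\sum_{i\le s}Z_iZ_i^T,\qquad W=\sum_{i>s}Z_iZ_i^T.\tag{11}$$

We always start at $\mathbf x^{(0)}=\mathbf 0$. On problems outside $\mathscr Q$, a method may behave arbitrarily within its budget.

**Lemma 6** (Admissibility) *Suppose that*

$$2\gamma I\preceq\Sigma\preceq\tfrac K2I,\qquad\operatorname{tr}\Sigma\le rK_1/100,\qquad p\le N/200.\tag{12}$$

*With probability at least $1-4e^{-N/50}-2se^{-\Lambda/100}$, the spectra of $M_0$ and $W$ lie in $[N/2,2N]$ and problem (11) belongs to $\mathscr Q$.*

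*Proof* The singular values of a standard Gaussian $p\times N$ matrix lie within $\sqrt p+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ [5, Theorem II.13]. Taking $u=\sqrt N/5$ gives the claim about the spectra. Since $\nabla^2F=\Sigma^{1/2}(M_0+W)\Sigma^{1/2}/(2N)$, it also gives $\gamma I\preceq\nabla^2F\preceq KI$.

By [8, Propositions 10.1 and 10.3], except with probability $e^{-u^2/2}$,

$$\|\Sigma^{1/2}Z_i\|\le\sqrt{\operatorname{tr}\Sigma}+(\sqrt r+u)\|\Sigma\|^{1/2}.$$

For $u=\sqrt{\Lambda/50}$, the right side is at most $(0.1+2^{-1/2}+0.1)\sqrt{rK_1}$, so $\nabla^2f_i\preceq K_1I$. A union bound completes the proof. ∎

When $\Sigma$ is deterministic and $\mathbf y^\star=\Sigma^{1/2}\mathbf x^\star$ is Gaussian as in Sect. 2.2, a $(k,s)$-method applied to (11) reduces to the model of that section. To see this, condition on $\mathbf x^\star$ and the unordered collection $\{Z_i\}$. These determine $F$, and the labelling of the components is still uniformly random. We may therefore answer the $l$th distinct index requested with the component built from $Z_l$. This does not change the joint law of $\mathbf x^\star$, the unordered collection and the output.

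We can now reveal $Z_1,\dots,Z_s$ at the start, and condition on them and on the seed. In the variables $\mathbf y=\Sigma^{1/2}\mathbf x$, a gradient is equivalent to $M(\mathbf y-\mathbf y^\star)$. Thus Lemma 4 applies whenever $M_0\preceq2NI$.

#### 3.1.1 Lower bound: arbitrary methods

We spread $\mathbf x^\star$ over blocks of decreasing curvature. The error in one block creates enough noise in the gradient to hide the next block. A method therefore uncovers at most one block per gradient, while most of the Euclidean distance lies in the last block.

**Theorem 1** (Lower bound for all methods) *For every $0<\rho<1$ there are constants $0<c\le1/4$ and $C>0$, depending only on $\rho$, with the following property. Let $4\le\kappa\le\kappa_1\le s$, $k\ge1$ and $0<\delta<1$. Let $r\ge1$ be any integer with*

$$r\kappa_1\ge C\kappa\big(k+\ln(s/\delta)\big).\tag{13}$$

*For every $(k,s)$-method there is a problem in $\mathscr Q$ of the form (11), with $p\le r\kappa_1/200$, on which*

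$$\|\widehat{\mathbf x}-\mathbf x^\star\|>\rho\,\min\Big\{1,\ \zeta_k\big(c\sqrt{\kappa_1/s},\kappa\big)\Big\}\,\|\mathbf x^{(0)}-\mathbf x^\star\|$$

*with probability at least $1-\delta$.*

*Proof* Set

$$\theta=\rho^{1/4},\qquad\beta=\sqrt{1-\theta^2},\qquad\varepsilon=\frac{\beta\theta c_\theta}{64}\sqrt{\frac{\kappa_1}s},\qquad\xi_t=\zeta_t(\varepsilon,\kappa/4),\qquad\bar\xi_t=\max\{1,\xi_t\}.$$

Let $J$ be the largest $t\le k$ with $\xi_t\ge1$, and let $J'=\min\{J+1,k\}$. For $j=0,\dots,J'$, define

$$d_j=\Big\lceil\frac{r\kappa_1}{1000\,\bar\xi_j^2}\Big\rceil,\qquad g_j=2^{-\max\{J-j,0\}},\qquad\mu_j=2\gamma g_j^2\bar\xi_j^2,\qquad a_j=\beta^{J'-j}.$$

Take blocks of dimensions $d_j$, and let

$$\Sigma=\sum_j\mu_jP_j,\qquad\mathbf x^\star\sim\mathcal N\Big(\mathbf 0,\sum_j\frac{a_j^2}{d_j}P_j\Big).$$

Then $\mathbf y^\star=\Sigma^{1/2}\mathbf x^\star$ has $\sigma_j^2=\mu_ja_j^2/d_j$.

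We first check (12). Since $\bar\xi_j^2\le\kappa/4$, the number inside the ceiling is at least $\Lambda/250$. For $C$ large, (13) therefore gives

$$d_j\le\frac{r\kappa_1}{500\,\bar\xi_j^2},\qquad d_j-2k\ge\theta^2d_j.$$

Lemma 5(a) gives $g_j\bar\xi_j\ge1$, so $2\gamma\le\mu_j\le K/2$. Also $\sum_j\bar\xi_j^{-2}\le\sum_jg_j^2\le7/3$. Hence

$$p\le\frac{7r\kappa_1}{1500}\le\frac{r\kappa_1}{200}\le\frac N{200},\qquad\operatorname{tr}\Sigma\le\frac{7rK_1}{750}\le\frac{rK_1}{100}.$$

Next we follow the method through the blocks. Let $j(t)=\min\{t,J'\}$, so that $\bar\xi_{j(t)}=\bar\xi_t$, and define

$$R_t=\theta^2\sqrt{2\gamma}\,a_{j(t)}\,g_{j(t)}\,\xi_t,\qquad0\le t\le k.$$

With $j=j(t)$, we have

$$R_t\le\theta^2a_j\sqrt{\mu_j}=\theta^2\sigma_j\sqrt{d_j}\le\theta\sigma_j\sqrt{d_j-2k}.$$

For $t\ge1$, Lemma 5(a) also gives

$$\frac{R_t}{R_{t-1}}\le\frac{2\varepsilon}{\beta\bar\xi_t}=\frac{c_\theta\,\theta}{32\,\bar\xi_t}\sqrt{\frac{\kappa_1}s}\le c_\theta\sqrt{\frac{d_j-2k}N}.$$

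Thus Lemma 4 applies with $R=R_t$ and $\varrho=R_{t-1}$. Moreover, $D_{t-1,j(t-1)}>R_{t-1}$ implies $\operatorname{dist}(\mathbf y^\star,\mathscr L_{t-1})>R_{t-1}$. Consider the first $t$, if any, for which $D_{t,j(t)}\le R_t$. The probability that such a $t$ exists and the event of Lemma 6 holds is at most $(k+1)e^{-\omega\theta^2\Lambda/500}$. If there is no such $t$, then

$$\|\widehat{\mathbf x}-\mathbf x^\star\|\ge\frac{D_{k,J'}}{\sqrt{\mu_{J'}}}>\frac{R_k}{\sqrt{\mu_{J'}}}=\theta^2\min\{1,\xi_k\}.$$

By the chi-square tail bound, $\|P_j\mathbf x^\star\|\le a_j/\theta$ for all $j$, except with probability $(k+1)e^{-c'\Lambda}$, where $c'>0$ depends only on $\theta$. On that event, $\|\mathbf x^\star\|^2\le\theta^{-2}/(1-\beta^2)=\theta^{-4}$.

The failure probabilities sum to at most $(2s+2k+6)e^{-c''\Lambda}$ for some $c''=c''(\theta)>0$. By (13), this is at most $\delta$ when $C$ is large. So, with probability at least $1-\delta$, the problem is in $\mathscr Q$ and

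$$\|\widehat{\mathbf x}-\mathbf x^\star\|>\rho\min\{1,\xi_k\}\|\mathbf x^\star\|.$$

By averaging, some fixed problem in $\mathscr Q$ satisfies this inequality with probability at least $1-\delta$ over the seed. Lemma 5(d) gives the statement with $c=\beta\theta c_\theta/128$. ∎

The theorem covers several variations of the setting.

- *Rank one.* If $\kappa_1\ge C\kappa(k+\ln(s/\delta))$, we may take $r=1$, which is ordinary linear regression.
- *Large $n$.* Repeating each component equally often gives the same bound when $n$ is any multiple of $2s$.
- *Line search.* On a quadratic, the gradients at two points determine the difference of the function values. Armijo's rule is therefore covered if each trial point counts as a gradient call.
- *Component gradients.* Give every $f_i$ the linear term of $F$. This changes neither oracle, and makes $\nabla f_i(\mathbf x)=\nabla^2f_i\,\mathbf x+\nabla F(\mathbf 0)$. On these problems, a method that begins by evaluating $\nabla F(\mathbf x^{(0)})$ gains nothing from the gradients of its $s$ sampled components.

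#### 3.1.2 Lower bound: affine-invariant methods

An affine-invariant method takes no account of the norm in which its error is measured. We may therefore choose $\Sigma$ after choosing $\mathbf y^\star$.

**Theorem 2** (Lower bound for affine-invariant methods) *The constants $c$ and $C$ in Theorem 1 can be chosen so that the following also holds under its hypotheses. For every affine-invariant $(k,s)$-method there is a problem in $\mathscr Q$ of the form (11), with $p\le r\kappa_1/200$, on which*

$$\|\widehat{\mathbf x}-\mathbf x^\star\|>\rho\,\min\Big\{1,\ \sqrt\kappa\,\big(c\sqrt{\kappa_1/s}\big)^k\Big\}\,\|\mathbf x^{(0)}-\mathbf x^\star\|$$

*with probability at least $1-\delta$.*

*Proof* Keep $\theta$ and $\varepsilon$ from the preceding proof. Use a single block of dimension $p=\lceil r\kappa_1/1000\rceil$, and draw $\mathbf y^\star\sim\mathcal N(\mathbf 0,I/p)$. With the same matrices $Z_i$, consider the two problems (11) given by

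$$\Sigma_0=2\gamma I,\qquad\Sigma_1=2\gamma I+\Big(\frac K2-2\gamma\Big)\frac{\mathbf y^\star\mathbf y^{\star T}}{\|\mathbf y^\star\|^2},$$

with minimizers $\Sigma_0^{-1/2}\mathbf y^\star$ and $\Sigma_1^{-1/2}\mathbf y^\star$. They differ by a linear change of variables. Both matrices satisfy (12) when $C$ is large, since $\operatorname{tr}\Sigma_1\le rK_1/250+rK_1/(2\Lambda)$.

Run the method on the first problem, and let $\widehat{\mathbf y}$ be $\Sigma_0^{1/2}$ times its output. The radii $R_t=\theta^2\varepsilon^t$ satisfy the hypotheses of Lemma 4, as before. So, with probability at least $1-\delta$, both problems lie in $\mathscr Q$, and

$$\|\mathbf y^\star\|\le1/\theta,\qquad\operatorname{dist}(\mathbf y^\star,\operatorname{span}\{\widehat{\mathbf y}\})>\theta^2\varepsilon^k.$$

By invariance, when both problems lie in $\mathscr Q$, the output on the second is distributed as $\widehat{\mathbf x}=\Sigma_1^{-1/2}\widehat{\mathbf y}$. Write $\widehat{\mathbf y}=\alpha\mathbf y^\star+\mathbf w$ with $\mathbf w\perp\mathbf y^\star$. For the second problem,

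$$\frac{\|\widehat{\mathbf x}-\mathbf x^\star\|^2}{\|\mathbf x^\star\|^2}=(\alpha-1)^2+\frac\kappa4\,\frac{\|\mathbf w\|^2}{\|\mathbf y^\star\|^2}.$$

If $|\alpha-1|>\rho$, we are done. Otherwise $\alpha\ge1-\rho$, and $\|\mathbf w\|/\alpha=\|\widehat{\mathbf y}/\alpha-\mathbf y^\star\|>\theta^2\varepsilon^k$. The ratio of the distances then exceeds $\frac12(1-\rho)\theta^3\sqrt\kappa\,\varepsilon^k$. Absorb the prefactor into $c$, and fix a problem by averaging. ∎

### 3.2 Upper bounds

The curvatures in the proof of Theorem 1 suggest the algorithm. At step $t$, it damps at about the curvature of the block that is still hidden.

#### 3.2.1 Upper bound: one sample and any accuracy

---

**Algorithm 1** Damped SSN with a single sample

1. **Input:** $\mathbf x^{(0)}$, $k\ge1$, $0<\varepsilon\le1/4$, $0<\delta<1$.
2. Form $H$ from $s=\lceil3072\,\kappa_1\ln(2pk/\delta)/\varepsilon^2\rceil$ Hessians sampled at $\mathbf x^{(0)}$.
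3. With $\zeta_t$ and $J$ as in Lemma 5, set $\lambda_t=4^{J-t}\gamma\zeta_t^2$ for $0\le t\le J$, and $\lambda_t=0$ for $t>J$.
4. For $t=1,\dots,k$, perform (2) with $H_t=H$.

---

**Theorem 3** (Local convergence of Algorithm 1) *Let (4) and (5) hold. Suppose that $\zeta_k(\varepsilon,\kappa)<1$ and $L\|\mathbf x^{(0)}-\mathbf x^\star\|\le\varepsilon\gamma/128$. With probability at least $1-\delta$,*

$$\|\mathbf x^{(k)}-\mathbf x^\star\|\le\zeta_k(\varepsilon,\kappa)\,\|\mathbf x^{(0)}-\mathbf x^\star\|.$$

*On $\mathscr Q$, the variant with all $\lambda_t=0$ satisfies the same bound with factor $\sqrt\kappa\,\varepsilon^k$, without any condition on $\zeta_k$.*

*Proof* Let $A=\nabla^2F(\mathbf x^{(0)})$. With probability at least $1-\delta$, Lemma 1 holds with $\eta=\varepsilon/32$ for each of $\lambda_1,\dots,\lambda_k$. We work on this event, and show by induction that $\|\Delta_t\|\le3\|\Delta_0\|$.

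We have $\nabla F(\mathbf x^{(t-1)})=\bar A\Delta_{t-1}$, where $\bar A$ is the average of $\nabla^2F$ over the segment from $\mathbf x^\star$ to $\mathbf x^{(t-1)}$. The induction hypothesis gives $\|\bar A-A\|\le4L\|\Delta_0\|\le\varepsilon\gamma/32$. Put $\eta_t=\frac\varepsilon{16}\sqrt{\gamma/(\gamma+\lambda_t)}$. Then

$$\pm(H-\bar A)\preceq\eta_t(A+\lambda_t),\qquad H+\lambda_t\succeq(1-\eta_t)(A+\lambda_t).$$

Since $\Delta_t=(H+\lambda_t)^{-1}(\lambda_t+H-\bar A)\Delta_{t-1}$, it follows that

$$\|\Delta_t\|_{A+\lambda_t}\le\frac{\sqrt{\lambda_t}\,\|\Delta_{t-1}\|+\eta_t\|\Delta_{t-1}\|_{A+\lambda_t}}{1-\eta_t}.\tag{14}$$

For $t\le J$, define $\Psi_t=\|\Delta_t\|_{A+\lambda_t}/\sqrt{\lambda_t}$, which is at least $\|\Delta_t\|$. Since $\lambda_0\ge K$, we have $\Psi_0\le\sqrt2\|\Delta_0\|$. For $1\le t\le J$, the identity $\zeta_t^2=\varepsilon\zeta_{t-1}$ gives

$$\eta_t\le\eta_t\sqrt{\lambda_{t-1}/\lambda_t}\le\frac{\varepsilon\sqrt{\gamma\lambda_{t-1}}}{16\lambda_t}=\frac{2^{t-J}}8\triangleq w_t.$$

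Hence (14) implies $\Psi_t\le\Psi_{t-1}(1+w_t)/(1-w_t)$. As $w_t\le1/8$ and $\sum_tw_t\le1/4$, the product of these factors is at most $e^{4/7}<2$. Thus $\Psi_t\le3\|\Delta_0\|$ for $t\le J$. In particular,

$$\|\Delta_J\|_A\le3\sqrt\gamma\,\zeta_J\|\Delta_0\|.$$

For $t>J$, inequality (14) gives $\|\Delta_t\|_A\le(\varepsilon/15)\|\Delta_{t-1}\|_A$. Therefore

$$\|\Delta_t\|\le3(\varepsilon/15)^{t-J}\zeta_J\|\Delta_0\|\le\zeta_t\|\Delta_0\|\le\|\Delta_0\|.$$

This completes the induction. Since $k>J$, it also proves the first claim.

On $\mathscr Q$ we have $\bar A=A$, so (14) needs no bound on the iterates. Applying it $k$ times with $\lambda_t=0$ and converting norms gives the second claim. ∎

The second claim is the known estimate recalled in Sect. 1.2. Theorem 2 shows that no affine-invariant method improves it by more than a logarithmic factor in the sample size.

#### 3.2.2 Upper bound: no dependence on the dimension

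---

**Algorithm 2** Damped SSN with fresh samples

1. **Input:** $\mathbf x^{(0)}$, $k\ge1$, $0<\sigma<1$.
2. Set $G=(6\kappa/\sigma)^{1/(2^k-1)}$ and $\lambda_t=(\sigma\gamma/6)\,4^{k-t}G^{2^{k-t}-1}$ for $0\le t\le k$.
3. For $t=1,\dots,k$, form $H_t$ from $s_t=\lceil4320\cdot2^{t-k}\kappa_1G/\sigma^3\rceil$ fresh samples, and perform (2).

---

**Theorem 4** (Convergence of Algorithm 2) *On every problem in $\mathscr Q$, Algorithm 2 satisfies*

$$\mathbb E\|\mathbf x^{(k)}-\mathbf x^\star\|^2\le\sigma^2\|\mathbf x^{(0)}-\mathbf x^\star\|^2,$$

*and it uses $O\big(\sigma^{-4}\kappa_1\kappa^{1/(2^k-1)}+k\big)$ Hessian samples.*

*Proof* Let $A=\nabla^2F$, $\Psi_t=(\mathbb E\|\Delta_t\|_{A+\lambda_t}^2/\lambda_t)^{1/2}$ and $\chi_t=K_1/(s_t\lambda_t)$. Since $\lambda_0=4^kK$, we have $\Psi_0\le\sqrt2\|\Delta_0\|$. The schedule satisfies $\lambda_{t-1}/\lambda_t^2=24\,G\,4^{t-k}/(\sigma\gamma)$, so

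$$w_t\triangleq\sqrt{5\chi_t\lambda_{t-1}/\lambda_t}\le\frac\sigma6\,2^{(t-k)/2}.$$

In particular, $\chi_t\le1/8$. Apply Lemma 2 conditionally on $\Delta_{t-1}$, and use $\|\lambda(A+\lambda)^{-1}\Delta\|_{A+\lambda}\le\sqrt\lambda\|\Delta\|$ together with Minkowski's inequality. This gives $\Psi_t\le(1+w_t)\Psi_{t-1}$. Since $\sum_tw_t<0.6$, we get $\Psi_{k-1}\le3\|\Delta_0\|$.

For the last step, apply Lemma 2 in the Euclidean norm, with $\|\lambda_k(A+\lambda_k)^{-1}\|\le\sigma/6$. We obtain

$$(\mathbb E\|\Delta_k\|^2)^{1/2}\le(\sigma/6+w_k)\Psi_{k-1}\le\sigma\|\Delta_0\|.$$

Finally, $\sum_ts_t\le8640\,\kappa_1G/\sigma^3+k$, and $G\le(6/\sigma)\kappa^{1/(2^k-1)}$. ∎

### 3.3 Putting the bounds together

Fix $0<\rho<1$. Say that a method *contracts* if, on every problem in $\mathscr Q$, it achieves $\|\widehat{\mathbf x}-\mathbf x^\star\|\le\rho\|\mathbf x^{(0)}-\mathbf x^\star\|$ with probability at least $2/3$.

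**Theorem 5** (Optimal trade-off) *There is a constant $C_\rho$ such that the following holds whenever $4\le\kappa\le\kappa_1$ and $1\le k\le\log_2\ln\kappa-C_\rho$. The implied constants depend only on $\rho$.*

*(i) The least $s$ for which some $(k,s)$-method contracts is $\Theta(\kappa_1\kappa^{1/(2^k-1)})$.*

*(ii) Every affine-invariant $(k,s)$-method that contracts has $s=\Omega(\kappa_1\kappa^{1/k})$.*

*Proof* For the upper bound, use Theorem 4 with $\sigma=\rho/\sqrt3$ and Markov's inequality, noting that $k\le\kappa_1$.

For the lower bound, let $s=\lfloor c^2\kappa_1\kappa^{1/(2^k-1)}\rfloor$, with $c$ from Theorem 1. The restriction on $k$ gives $\kappa^{1/(2^k-1)}\ge\exp(2^{C_\rho})$, so $s\ge\kappa_1$ when $C_\rho$ is large. By Lemma 5(c), $\zeta_k(c\sqrt{\kappa_1/s},\kappa)\ge1$. Theorem 1 with $\delta=1/2$ shows that no $(k,s)$-method contracts.

Part (ii) follows in the same way from Theorem 2, with $s=\lfloor c^2\kappa_1\kappa^{1/k}\rfloor$. ∎

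For $k=1$ and large $\kappa$, Theorem 5 gives the order $\kappa_1\kappa$. A Q-linear guarantee such as [14, Theorem 6] includes the first step. Its sample size is therefore optimal, up to the logarithm, when $\kappa\asymp\kappa_1$. This holds however close to 1 the fixed rate $\rho$ is.

At the other end, let $s=\lceil C'\kappa_1\rceil$ for a sufficiently large constant $C'=C'(\rho)$. Theorems 1 and 4 show that $\log_2\ln\kappa+O(1)$ gradients are then necessary and sufficient for contraction. By Theorem 2, an affine-invariant method with the same number of samples needs $\Omega(\ln\kappa)$ gradients.

Smaller contraction factors are described by Theorems 1 and 3. Fix $\delta<1/2$ and $\kappa\ge4$. Consider the problems in $\mathscr Q$ of dimension at most $p$, where $p\ge C(\kappa_1+\kappa(k+\ln s))$, and let $s\ge C\kappa_1\ln(2pk)$. The best factor that can be guaranteed with probability $1-\delta$ lies between

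$$\tfrac12\min\Big\{1,\zeta_k\big(c\sqrt{\kappa_1/s},\kappa\big)\Big\}\qquad\text{and}\qquad\min\Big\{1,\zeta_k\big(C\sqrt{\kappa_1\ln(2pk)/s},\kappa\big)\Big\},$$

with constants depending only on $\delta$. By Lemma 5(b), there is an initial phase in which no method can guarantee a fixed reduction of the Euclidean error. After it, each gradient gains a factor of order $\sqrt{\kappa_1/s}$, up to the logarithm.

## 4 Conclusions and further thoughts

When $\kappa\asymp\kappa_1$, the linear and quadratic sample sizes of [14] are, up to logarithms, the two ends of one hierarchy. For a fixed Euclidean contraction on quadratics, we have determined its levels up to constants.

The lower bound also explains the role of damping. Error in directions of large curvature contaminates the gradient in directions of small curvature, and an undamped step amplifies the contamination. Damping postpones those directions until the gradient carries information about them. Algorithm 1 switches it off after $O(\ln\ln\kappa)$ steps. The advice against damping in [14] thus applies to the later iterations, while in the first few, affine invariance has a polynomial cost in samples.

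Several questions remain. We have not determined the optimal rate for $s<\kappa_1$. For contraction factors that tend to zero, Theorems 1 and 3 differ by a logarithmic factor in the sample size. Our model also charges nothing for solving the linear systems, and it excludes side information such as leverage scores computed from all the data. It would be interesting to know how the hierarchy changes when these resources are counted.
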